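# Learning Linear Dynamics Under Unknown Censoring is a Quasi-Polynomial Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear dynamical systems are often observed through sensors that report the state only when it lies in some set. Such systems can be learned efficiently when this set is known, but the guarantees available for an unknown set require it to be geometrically simple. In this paper, we determine the complexity of the problem for an unknown and arbitrary set. For a stable $d$-dimensional system with constant survival probability, the trajectory length needed to reach error $\varepsilon$ is $(2+d/L)^{\Theta(L)}$, where $L=\log(1/\varepsilon)$. This equals $d^{\Theta(\log(1/\varepsilon))}$ once $d\ge L^2$. Our algorithm runs in time polynomial in this length, and our lower bound holds for all estimators. Both bounds can be interpreted in terms of time-reversal classification. For the learner, a nearly reversible move cancels the censoring set and leaves a linear equation for the dynamics. For the adversary, a suitable set makes the observed transitions look reversible and thereby hides a rotation.

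## 1 Introduction

Learning a linear dynamical system from one trajectory is a basic problem in time series analysis and control. When all states are seen, least squares is nearly optimal (Simchowitz et al., 2018). However, measurements are often censored by saturation, detection limits or a restricted field of view, so that a state is recorded only if it falls in a set $S$. Least squares is then biased, and corrections have been studied for decades (Zeger & Brookmeyer, 1986).

The first efficient high-dimensional solution is due to Plevrakis (2021), following work on independent truncated samples (Daskalakis et al., 2018). It requires a membership oracle for $S$, which is often unavailable.

Much less is known without the oracle. A Gaussian cannot be identified from independent samples truncated to an arbitrary unknown set (Daskalakis et al., 2018), so existing methods restrict the set. For sets of Gaussian surface area $\Gamma$, Kontonis et al. (2019) and Lee et al. (2024) obtain complexity $d^{\mathrm{poly}(\Gamma/\varepsilon)}$. The latter result can be applied to pairs of consecutive states. In the independent setting, statistical query algorithms cannot avoid an exponent polynomial in $1/\varepsilon$ (Diakonikolas et al., 2024). Polynomial time is known for halfspaces and boxes (Lee et al., 2024), for further structured sets (arXiv:2612.08812), and for scalar responses truncated to a union of intervals (Kouridakis et al., 2026). These results leave open whether a dynamical system can be learned with no geometric assumption on $S$, and at what cost.

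Here we answer both questions. We show that $d^{O(\log(1/\varepsilon))}$ observations and operations suffice for every measurable $S$ with constant survival probability (Theorem 1). Compared with the surface area bound, this removes $\Gamma$ and reduces the exponent from a polynomial in $1/\varepsilon$ to a logarithm. We also show that this many observations are necessary, up to the constant in the exponent (Theorem 2). In particular, no estimator succeeds with $\mathrm{poly}(d/\varepsilon)$ observations.

The swap task of Sec. 3.1 draws on the interpretation of contrastive divergence given by Yair & Michaeli (2021). They view learning as classifying whether a short Markov chain, started at the data, has been time-reversed. They isolate a weight that causes such classifiers to saturate, and show that reversible moves hold it at $\frac12$. We use this weight to show that direct swapping saturates. Our estimating equation can be read as driving it to $\frac12$, and our lower bound as letting the censoring set imitate it.

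## 2 Background

### 2.1 Censored Linear Dynamics

Consider the stationary process
$$x_{t+1}=Ax_t+w_t\in\mathbb R^d,\qquad w_t\sim\mathcal N(0,I)\ \text{independent},$$
with covariance $\Sigma=A\Sigma A^\top+I$. At each time $t=1,\dots,T$, the learner sees $x_t$ if $x_t\in S$ and a blank otherwise. Both $A$ and the measurable set $S$ are unknown. We call $(A,S)$ *$(\kappa,\alpha)$-regular* if
$$\Sigma\preceq\kappa I,\qquad \mathbb P(x_1\in S,\ x_2\in S)\ge\alpha .$$
Note that $\Sigma\succeq I$ and $\|A\|_{\rm op}^2\le\kappa$.

We write $s=\mathbf 1_S$ and use $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices and tuples of them. For vector-valued $f$, $\nabla f$ is the Jacobian. Unless stated otherwise, $c,C>0$ depend only on $(\kappa,\alpha)$ and may change between occurrences.

Well-separated transitions can be treated as independent. Indeed, $\bar A=\Sigma^{-1/2}A\Sigma^{1/2}$ satisfies $\bar A\bar A^\top=I-\Sigma^{-1}\preceq(1-1/\kappa)I$. Hence, for $g\ge\kappa$, the mutual information between $x_t$ and $x_{t+g}$ is
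$$-\tfrac12\log\det\big(I-\bar A^g(\bar A^g)^\top\big)\le d(1-1/\kappa)^g .$$
By the Markov property, the chain rule and Pinsker's inequality, $n$ transitions separated by gaps of $C\log(2nd)$ are within total variation $0.01$ of independent ones. We denote a generic transition by $(x,y)$, where $y=Ax+w$, and call it *complete* if $x,y\in S$. We let $\mu$ be the law of $x$ given $x\in S$.

### 2.2 Time-Reversal Classification

Suppose a data point is moved by one step of a known Markov kernel, and a discriminator must decide whether the resulting path is shown forwards or backwards (Ceylan & Gutmann, 2018). Any factor of the data density that the move preserves cancels from the log-odds $\Lambda$. The gradient of the logistic loss is $-\omega\nabla\Lambda$, where
$$\omega=\frac1{1+e^{\Lambda}}$$
is the probability assigned to the wrong order. Yair & Michaeli (2021) observed that learning stalls when $\omega\approx0$, and that detailed balance gives $\omega=\frac12$. We will also use the fact that, for the true log-odds, $\omega$ times the path density is invariant under reversal. This is the acceptance rule of Barker (1965).

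### 2.3 Gaussian Tools

Let $\gamma$ be a nondegenerate centered Gaussian measure, with norms $\|\cdot\|_q$ on $L^q(\gamma)$. Write $f=\sum_jf_j$ for the decomposition into Hermite degrees, and define
$$U_\zeta f=\sum_j\zeta^jf_j,\qquad \|f\|_{[r]}^2=\sum_jr^{2j}\|f_j\|_2^2 .$$
For real $\rho\in[-1,1]$, we have $U_\rho f(x)=\mathbb E_{z\sim\gamma}f(\rho x+\sqrt{1-\rho^2}\,z)$. We use three known facts, all independent of the dimension.

1. For $q\ge2$, a polynomial of degree $k$ satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$.

2. For $q\ge 2$, the operator $U_\zeta$ is a contraction on complex $L^q(\gamma)$ whenever multiplication by $\zeta$ is a contraction of $\mathbb C$ under the norm $((q-1)(\operatorname{Re}z)^2+(\operatorname{Im}z)^2)^{1/2}$ (Weissler, 1979; Epperson, 1989). By the triangle inequality, this holds throughout the rhombus
$$\Omega_q=\{\zeta:\ |\operatorname{Re}\zeta|+\sqrt{q-1}\,|\operatorname{Im}\zeta|<1\}.$$
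The bound extends to vector-valued functions by averaging over complex Gaussian linear functionals.

3. For a standard Gaussian vector $\xi$ and a function $|h|\le1$, Bessel's inequality gives
$$|\mathbb E[h(\xi)\xi]|\le1,\qquad|\mathbb E[h(\xi)(\xi\xi^\top-I)]|\le\sqrt2.\tag{1}$$

## 3 Learning Without the Censoring Set

In Sec. 3.1 we find a time-reversal task from which $S$ cancels, and show that it saturates. In Sec. 3.2 we make the move nearly reversible and obtain a linear equation for $A$. In Secs. 3.3 and 3.4 we estimate the coefficients of this equation from the trajectory.

### 3.1 Cancelling the Censoring Set

Reversing a complete transition preserves the factor $s(x)s(y)$. However, this cannot identify $A$, because every symmetric $A$ gives a reversible process. We therefore reverse an auxiliary chain.

For any $x\in\mathbb R^d$, let $a(x)=\mathbb P(Ax+w\in S)$. A surviving successor of $x$ has density
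$$\pi_x(y)=s(y)\,\mathcal N(y;Ax,I)/a(x).$$
Draw $y\sim\pi_x$ and $y'\sim\pi_{x'}$ independently, and take the single step $(y,y')\to(y',y)$.

**Observation 1.** *The log-odds of the forward order are*
$$\Lambda=(y-y')^\top A(x-x'),\tag{2}$$
*whatever $S$ is. If $(x,y)$ and $(x',y')$ are independent complete transitions, then $\mathbb E\,\omega\le\frac12\alpha^{-2}(\det\Sigma)^{-1/2}$.*

*Proof.* In the ratio $\pi_x(y)\pi_{x'}(y')/\pi_x(y')\pi_{x'}(y)$, everything cancels except the cross terms of the Gaussian exponents. This gives (2).

Next, $\omega\le\frac12e^{-\Lambda/2}$, and removing the conditioning costs at most a factor of $\alpha^{-2}$. Without conditioning, $\Lambda=|h|^2+h^\top(w-w')$ with $h\sim\mathcal N(0,2A\Sigma A^\top)$. Thus
$$\mathbb Ee^{-\Lambda/2}=\mathbb Ee^{-|h|^2/4}=\det(I+A\Sigma A^\top)^{-1/2}.\qquad\square$$

For scalar responses, the cancellation (2) is the basis of the classical pairwise conditional likelihood (Kalbfleisch, 1978; Liang & Qin, 2000; Ning et al., 2017). The second statement shows the obstacle to using it here. For $A=I/2$, the mean weight is $O((3/4)^{d/2})$, so a polynomially long trajectory is unlikely to contain even one hard pair.

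### 3.2 From Saturated Swaps to a Linear Equation

The swap satisfies detailed balance exactly when the two successor laws agree, as they do at $x=x'$. We therefore examine the classification task near this point. Let $m(x)$ and $V(x)$ be the mean and covariance of $\pi_x$.

**Observation 2.** *For every $x\in\mathbb R^d$,*
$$\nabla m(x)=V(x)A,\qquad V(x)\succeq\tfrac12a(x)^2I.\tag{3}$$

*Proof.* The function $\omega\,\pi_x(y)\pi_{x'}(y')$ is symmetric in $(y,y')$. Hence $\mathbb E[\omega\,(y-y')]=0$ for all $x,x'$, which is the stationarity condition of the classification loss. Differentiate it in $x$ at $x=x'$, as the Gaussian tails permit. There $\omega=\frac12$, so the derivative of the density contributes $\frac12\nabla m(x)$. The derivative of the weight contributes
$$-\tfrac14\mathbb E[(y-y')(y-y')^\top]A=-\tfrac12V(x)A .$$

For the second claim, every unit projection of $\pi_x$ has density at most $1/(a(x)\sqrt{2\pi})$, and a density bounded by $M$ has variance at least $1/(12M^2)$. $\square$

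Equation (3) is an instance of the mean–covariance identity for exponential families, and the limit leading to it parallels the passage from contrastive divergence to score matching (Hyvärinen, 2007). It says that a single state determines $A$, provided that we know the successor moments there and their derivatives. The difficulty is that in high dimension, independent states are far apart, and we have no control over which of them are shown.

### 3.3 From Observed States to Their Neighborhoods

We first fit a crude model that ignores the censoring. From a batch of complete transitions, compute
$$\Sigma_0=\hat{\mathbb E}[xx^\top],\qquad A_0=\hat{\mathbb E}[yx^\top]\Sigma_0^{-1}.$$
From now on, $\gamma=\mathcal N(0,\Sigma_0)$. This model is biased, but its bias does not grow with $d$ (see proof in App. B).

**Observation 3.** *Given at least $Cd^2$ complete transitions, with probability at least $0.99$,*
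$$cI\preceq\Sigma_0\preceq CI,\qquad|\Sigma_0-\Sigma|\le C,\qquad|A_0-A|\le C .$$
*On this event, for some $p=p(\kappa,\alpha)\ge2$, every probability measure $\nu\le\alpha^{-1}\mathcal N(0,\Sigma)$ satisfies*
$$\mathbb E_\nu|f|\le C\|f\|_p\quad\text{for all }f.\tag{4}$$

We condition on this event. For a fresh transition with $x\in S$, define the label
$$\ell=s(y)\cdot\big(1,\ e,\ ee^\top-I\big),\qquad e=y-A_0x .$$
The label is observable, since it is zero when $y$ is censored. Its conditional mean
$$F(x)=\mathbb E[\ell\mid x]=(a(x),b(x),B(x))$$
is defined and smooth on all of $\mathbb R^d$. It determines both sides of (3) through
$$V=I+\frac Ba-\frac{bb^\top}{a^2},\qquad\nabla m=A_0+\frac{\nabla b}a-\frac{b\,(\nabla a)^\top}{a^2}.\tag{5}$$

The indicator $s$ need not be close to any low-degree polynomial. The function $F$, however, has been smoothed by the process noise (see proof in App. C).

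**Observation 4.** *There is $\tau=\tau(\kappa,\alpha)\in(0,1)$ such that $F=\sum_{j\ge0}g_j$, where $g_j$ is a polynomial of degree at most $j$ and $\|g_j\|_{2p}\le C\tau^j$.*

Polynomial regression therefore recovers $F$ on $S$. To pass from values on an arbitrary set to derivatives, we follow the reversible chain $x\mapsto x\cos t+z\sin t$ of the crude model, where $z\sim\gamma$, and continue analytically in $t$. This gives the following dimension-free statement (see proof in App. D).

**Observation 5.** *Let $r>1$ and $\beta,\delta,\eta\in(0,1)$. Let $f$ be a vector-valued polynomial with $\|f\|_{[r]}\le1$ and $\gamma(|f|\le\eta)\ge\beta$. Then*
$$\gamma\big(|f|+|\nabla f|>C'\eta^\theta\big)\le\delta,$$
*where $C'>0$ and $\theta\in(0,1)$ depend only on $(r,\beta,\delta,\kappa,\alpha)$.*

### 3.4 The Resulting Estimator

Set $r=\tau^{-1/2}$. Using fresh transitions with $x\in S$, solve the ridge regression
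$$\hat F=\arg\min_{\deg Q\le k}\ \hat{\mathbb E}|\ell-Q(x)|^2+\tau^{2k}\|Q\|_{[r]}^2.\tag{6}$$
Let $x^\circ$ be the initial state of one more complete transition. Substitute $\hat F(x^\circ)$ and $\nabla\hat F(x^\circ)$ into (5), obtaining estimates $\hat V$ of $V$ and $\hat J$ of $\nabla m$. The output is $\hat A=\hat V^{-1}\hat J$ (see App. A).

**Theorem 1.** *Let $\varepsilon\in(0,\frac12]$, $L=\log(1/\varepsilon)$ and $k=\lceil CL\rceil$. For every $(\kappa,\alpha)$-regular pair $(A,S)$, this estimator satisfies $|\hat A-A|\le\varepsilon$ with probability at least $0.9$. The trajectory length and the number of arithmetic operations are both at most $(2+d/L)^{CL}$.*

*Proof.* **Population regression.** Let $P=\sum_{j\le k}g_j$. By Observation 4 and (4),
$$\|P\|_{[r]}\le\sum_jCr^j\tau^j\le C,\qquad\mathbb E_\mu|F-P|^2\le C\tau^{2k}.$$
Up to an additive constant, the population version of the objective in (6) is $\mathbb E_\mu|F-Q|^2+\tau^{2k}\|Q\|_{[r]}^2$. Comparing with $P$ shows that its minimizer $P^*$ obeys the same two bounds.

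**Sampling error.** Use the orthonormal Hermite basis of $\gamma$ up to degree $k$, which has $M_k=\binom{d+k}k$ elements. The coefficient matrices of $P^*$ and $\hat F$ solve
$$(G+\tau^{2k}R)\Theta^*=H,\qquad(\hat G+\tau^{2k}R)\hat\Theta=\hat H .$$
Here $G$ is the Gram matrix under $\mu$, $H$ is the cross moment with the labels, and $R\succeq I$ is diagonal. By (4) and hypercontractivity, each entry of $\hat G$ and $\hat H$ has variance at most $C^k/n$ when computed from $n$ samples. Since $\hat G\succeq0$ and $|\Theta^*|\le C$, with probability at least $0.99$,
$$|\hat\Theta-\Theta^*|\le\tau^{-2k}\big(|\hat H-H|+C|\hat G-G|\big)\le C^kM_k^2/\sqrt n .$$
On polynomials of degree $k$, both $\|\cdot\|_{[r]}$ and the $L^2(\mu)$ norm are at most $C^k\|\cdot\|_2$. So for $n\ge C^kM_k^4$, with $C$ large enough, the polynomial $f=\hat F-P$ satisfies
$$\|f\|_{[r]}\le C,\qquad\mathbb E_\mu|f|^2\le C\tau^{2k}.$$

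**Extrapolation.** By Markov's inequality, the set $\{|f|\le C\tau^k\}$ has $\mu$-measure at least $\frac12$. By (4), its $\gamma$-measure is at least a constant $\beta>0$. Observation 5 therefore applies to $f/C$.

In addition, $\|\nabla g_j\|_2\le C\sqrt j\,\|g_j\|_2$. Hence $F$ and $\nabla F$ have $L^2(\gamma)$ norms at most $C$, while $F-P$ and $\nabla(F-P)$ have norms at most $C\tau^{k/2}$. For any fixed $\delta$, it follows that outside a set of $\gamma$-measure $3\delta$,
$$|F|+|\nabla F|\le C,\qquad|\hat F-F|+|\nabla\hat F-\nabla F|\le Ce^{-ck}.\tag{7}$$
The law of $x^\circ$ satisfies (4), so a small enough constant $\delta$ makes (7) hold at $x^\circ$ with probability at least $0.99$. Moreover, this law is at most $\alpha^{-1}a(x)\,\mathcal N(0,\Sigma)(dx)$. Thus $a(x^\circ)\ge\alpha/100$ with probability at least $0.99$.

**Solving the equation.** On the region where $a\ge\alpha/200$ and $|F|+|\nabla F|\le C$, the expressions in (5) are $C$-Lipschitz functions of $(F,\nabla F)$ in the norm $|\cdot|$. Consequently, for $k\ge C$,
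$$|\hat V-V|+|\hat J-\nabla m|\le Ce^{-ck}$$
at $x^\circ$, and $\|\hat V^{-1}\|_{\rm op}\le C$ by (3). Using (3) again,
$$\hat A-A=\hat V^{-1}\big((\hat J-\nabla m)-(\hat V-V)A\big),$$
so $|\hat A-A|\le Ce^{-ck}\le\varepsilon$.

Treating the transitions as independent, and obtaining enough complete ones, each add at most $0.01$ to the failure probability. The total is below $0.1$. Finally, the trajectory length and running time are polynomial in $C^kM_k$, and $M_k\le(e(1+d/k))^k$. $\square$

## 4 Optimality Through a Hard Example

We now show that Theorem 1 cannot be improved beyond the constant in the exponent, even for the weaker operator norm. In this section and App. E, all constants are absolute.

Let $N=\lfloor d/2\rfloor\ge2$ and write the state as $(u,v)\in\mathbb R^N\times\mathbb R^N$. If $d$ is odd, the remaining coordinate is independent noise. Let $R_\pm$ rotate the first two coordinates of $\mathbb R^N$ by the angle $\pm\arcsin\lambda$, and set
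$$A_\pm(u,v)=(0,R_\pm u).$$
Both systems have $\Sigma\preceq2I$, and $\|A_+-A_-\|_{\rm op}=2\lambda$.

The pairs $(u_t,v_{t+1})$ are independent over $t$, with density
$$\pi_\pm(u,v)\propto\exp\big(-|u|^2-\tfrac12|v|^2+\langle R_\pm u,v\rangle\big).$$
The two densities have the same marginals, and
$$\pi_+/\pi_-=e^{2\lambda q},\qquad q=u^{(1)}v^{(2)}-u^{(2)}v^{(1)}.$$
After rescaling $v$ by $1/\sqrt2$, each is the time reversal of the other. Distinguishing $A_+$ from $A_-$ is thus itself a time-reversal task, with weights $\frac12(1\mp\tanh\lambda q)$. As in Sec. 2.2,
$$\pi_+\cdot(1-\tanh\lambda q)=\pi_-\cdot(1+\tanh\lambda q).\tag{8}$$

This suggests an *ideal censor* that keeps each pair with probability proportional to its weight. Let
$$\mathcal B=\{z\in\mathbb R^N:\ 0<|z|\le5\sqrt N,\ \ |z^{(1)}|,|z^{(2)}|\le5\}.$$
Given $(u,v)\sim\pi_\pm$, the censor draws two uniform signs with correlation $\mp\tanh\lambda q$. It reveals $u$ if $u\in\mathcal B$ and the first sign is positive. It reveals $v$ if $v\in\mathcal B$ and the second sign is positive.

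Its output has the same law under both systems. Indeed, the part where both are revealed agrees by (8). The sub-probability law of a revealed $u$, regardless of $v$, depends only on the marginal of $u$, and similarly for $v$. The remaining parts follow by subtraction.

The ideal censor looks at $u$ and $v$ together, whereas a real one sees them at different times. Nevertheless, fixed sets can imitate it for a long time (see proof in App. E).

**Observation 6.** *There are constants $C_1\ge1000$ and $C_2$ with the following property. Let $1\le K\le N$ be an integer and let $\lambda\le C_1^{-K}$. For each of the two systems, there are random Borel sets $S_1,S_2\subset\mathbb R^N$ such that the following holds for every $n$. Draw the sets once, and from each of $n$ independent pairs reveal $u$ if $u\in S_1$ and $v$ if $v\in S_2$. The resulting law is within total variation $n\Delta$ of $n$ outputs of the ideal censor, where*
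$$\Delta=(C_2K/N)^{K/2}.$$

**Theorem 2.** *There are constants $c,\varepsilon_0>0$ such that the following holds for all $d\ge1$ and $\varepsilon\le\varepsilon_0$. If an estimator satisfies $\|\hat A-A\|_{\rm op}\le\varepsilon$ with probability at least $\frac23$ for every $(2,10^{-3})$-regular pair, then*
$$T\ge(2+d/L)^{cL},\qquad L=\log(1/\varepsilon).$$

*Proof.* First let $d>C_3L$, with $C_3$ large. Take $\lambda=2\varepsilon$ and $K=\lfloor c'L\rfloor$, with $c'\le1$ small enough for Observation 6 to apply. Censor the system by $S=S_1\times S_2$.

We first check regularity. Let $Z$ be the probability that $u\in S_1$ and $v\in S_2$, given the sets, and let $Z_0$ be the corresponding probability for the ideal censor. Both $u$ and $v$ lie in $\mathcal B$ with probability at least $0.87$, and there $|\lambda q|\le0.05$. Hence $Z_0\ge\frac15$.

Observation 6 with $n=1,2$ gives $|\mathbb EZ-Z_0|\le\Delta$ and $|\mathbb EZ^2-Z_0^2|\le2\Delta$. Thus $\mathbb E(Z-Z_0)^2\le4\Delta$, and $Z\ge\frac1{10}$ except with probability $400\Delta$. Two consecutive states involve three independent pairs, so they both survive with probability at least $Z^3$. The instance is therefore regular except with probability $400\Delta$.

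A censored trajectory of length $T$ can be generated from the revealed parts of $T+1$ pairs. Its laws under the two systems, averaged over the sets, are consequently within total variation $2(T+1)\Delta$. On the other hand, the estimator identifies each system with probability at least $\frac23-400\Delta$. It follows that $(2T+802)\Delta\ge\frac13$, and so
$$T\ge c\Big(\frac N{C_2K}\Big)^{K/2}\ge c\,(2+d/L)^{K/4}$$
when $C_3$ is large. This proves the claim for small $\varepsilon_0$.

If $d\le C_3L$, take $S=\mathbb R^d$ and compare $A=0$ with $A=\operatorname{diag}(3\varepsilon,0,\dots,0)$. The trajectory laws have Kullback–Leibler divergence at most $CT\varepsilon^2$. Hence $T\ge c\varepsilon^{-2}\ge e^L\ge(2+d/L)^{cL}$, after decreasing $c$ and $\varepsilon_0$. $\square$

## 5 Conclusion

Existing guarantees for censored linear dynamics required the censoring set to be known or simple. We showed that neither is needed, and that the cost of dropping both is $(2+d/L)^{\Theta(L)}$ observations, with no computational gap beyond the constant in the exponent. The same time-reversal weight explains why direct swapping saturates, which equation replaces it, and how a censoring set can hide the dynamics. Our analysis assumes a fixed set and a known noise covariance, and treats $\kappa$ and $\alpha$ as known constants. Determining the best dependence of the exponent on these two parameters remains open.

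## A Algorithm

**Require:** a censored trajectory, accuracy $\varepsilon$, and bounds $\kappa,\alpha$.

1. Set $k=\lceil C\log(1/\varepsilon)\rceil$ and $n=\lceil C^k\binom{d+k}k^4\rceil$. Extract three batches of $n$ transitions, with gaps of $C\log(2nd)$ between transitions.
2. Compute $\Sigma_0$ and $A_0$ from the complete transitions in the first batch.
3. Solve (6) using the transitions in the second batch whose initial state is seen.
4. Let $x^\circ$ be the initial state of the first complete transition in the third batch.
5. Evaluate (5) at $x^\circ$ with $\hat F$ in place of $F$, and return $\hat A=\hat V^{-1}\hat J$.

If any step is undefined, return $0$.

## B Accuracy of the Crude Model

*Proof of Observation 3.* Let $\mathcal E$ be the event that a transition is complete. Apply (1) to $\xi=(\Sigma^{-1/2}x,w)$ and $h=\mathbf 1_{\mathcal E}$. This gives
$$|\mathbb E[xx^\top\mid\mathcal E]-\Sigma|\le C,\qquad|\mathbb E[wx^\top\mid\mathcal E]|\le C .$$
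Given $\mathcal E$, every unit projection of $x$ has density at most $1/(\alpha\sqrt{2\pi})$, so $\mathbb E[xx^\top\mid\mathcal E]\succeq\frac12\alpha^2I$.

The entries of $xx^\top$ and $wx^\top$ have conditional variance at most $C$. With $Cd^2$ samples, both empirical matrices are therefore within $\alpha^2/4$ of their means in Frobenius norm, with probability at least $0.99$. Since $A_0-A=\hat{\mathbb E}[wx^\top]\Sigma_0^{-1}$, the first claims follow.

The eigenvalues $\lambda_i$ of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ now lie in $[c,C]$ and satisfy $\sum_i(\lambda_i-1)^2\le C$. Choose a constant $\vartheta\in(0,1]$ so small that $\vartheta(\lambda_i-1)\le\frac12$ for all $i$. Then
$$\mathbb E_\gamma\Big(\frac{d\mathcal N(0,\Sigma)}{d\gamma}\Big)^{1+\vartheta}=\prod_i\lambda_i^{-\vartheta/2}\big(1-\vartheta(\lambda_i-1)\big)^{-1/2}.$$
The logarithm of each factor vanishes to first order at $\lambda_i=1$, so it is at most $C(\lambda_i-1)^2$. The product is thus at most $C$, and Hölder's inequality gives (4) with $p=1+1/\vartheta$. $\square$

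## C Derivation of the Polynomial Expansion

Truncating the Hermite series directly controls the error in $L^2(\gamma)$, whereas (4) requires a higher norm. We therefore resum the series through a conformal map. Complex hypercontractivity and conformal maps were combined in a related way by Eskenazis & Ivanisvili (2020).

*Proof of Observation 4.* For $W\succ0$, let $s_W(z)=\mathbb E\,s(z+W^{1/2}w)$. Differentiating the Gaussian density gives
$$\nabla s_W(z)=W^{-1/2}\,\mathbb E[s(z+W^{1/2}w)\,w],$$
$$\nabla^2s_W(z)=W^{-1/2}\,\mathbb E[s(z+W^{1/2}w)(ww^\top-I)]\,W^{-1/2}.$$
Put $H(x)=(H^0,H^1,H^2)=(s_I,\nabla s_I,\nabla^2s_I)(Ax)$ and $D=A-A_0$. Since $e=Dx+w$,
$$\begin{aligned}a&=H^0,\qquad b=H^0Dx+H^1,\\B&=H^0Dx(Dx)^\top+Dx(H^1)^\top+H^1(Dx)^\top+H^2.\end{aligned}\tag{9}$$

Choose $\rho=\rho(\kappa,\alpha)\in(0,1)$ so close to $1$ that
$$W=I-(\rho^{-2}-1)A\Sigma_0A^\top\succeq I/2,$$
and let $G(x)=(s_W,\nabla s_W,\nabla^2s_W)(Ax/\rho)$. By (1), $|G|\le C$ everywhere. Applying $U_\rho$ replaces the argument $Ax/\rho$ by $Ax$ plus Gaussian noise of covariance $I-W$. Therefore $H=U_\rho G$.

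Let $\varphi$ be the conformal map from the unit disc onto $\Omega_{4p}$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, it has real Taylor coefficients, and $\tau=\varphi^{-1}(\rho)$ lies in $(0,1)$. Expand the $L^2$-valued holomorphic function
$$z\mapsto U_{\varphi(z)}G=\sum_i\varphi(z)^iG_i=\sum_jz^jh_j .$$
Because $\varphi(0)=0$, each $h_j$ is a linear combination of the Hermite components $G_0,\dots,G_j$. It is thus a polynomial of degree at most $j$.

By Sec. 2.3, $\|U_{\varphi(z)}G\|_{4p}\le C$ throughout the disc. Cauchy's formula on circles of radius tending to $1$ then gives $\|h_j\|_{4p}\le C$. Setting $z=\tau$, we obtain $H=\sum_j\tau^jh_j$.

Finally, $|D\Sigma_0^{1/2}|\le C$, so $|Dx|$ and $|Dx|^2$ have $L^{4p}(\gamma)$ norms at most $C$. Substitute the expansion of $H$ into (9). By Hölder's inequality, the $j$th term is a polynomial of degree at most $j+2$ with $L^{2p}(\gamma)$ norm at most $C\tau^j$. Shifting the index completes the proof. $\square$

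## D Derivation of the Extrapolation Bound

We restrict $f$ to a random Gaussian circle, as Kane (2011) did for polynomial threshold functions, and apply the classical two-constants argument on that circle.

*Proof of Observation 5.* Whitening changes gradients by at most a constant factor, so we may assume that $\gamma$ is standard. Constants here may also depend on $(r,\beta,\delta)$. Let $x,z\sim\gamma$ be independent, and write
$$g(t)=f(x\cos t+z\sin t)=\sum_{n\in\mathbb Z}c_ne^{int}.$$

**The circle has a bounded analytic extension.** Hermite components of degree below $|n|$ do not contribute to $c_n$. Since each point of the circle has law $\gamma$, Jensen's inequality gives
$$\mathbb E|c_n|^2\le\sum_{j\ge|n|}\|f_j\|_2^2\le r^{-2|n|}.$$
Thus $M=\sum_nr^{|n|/2}|c_n|$ has mean at most some $C_0\ge1$. Also, $|g|\le M$ on the strip $|\operatorname{Im}t|\le h$, where $h=\frac12\log r$.

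**The circle often meets the set $E=\{|f|\le\eta\}$.** Let $t_0=\beta\sqrt\delta/4$. Let $Y$ be the fraction of $t\in[\frac\pi2-t_0,\frac\pi2+t_0]$ for which $x\cos t+z\sin t\in E$. Then $\mathbb E[Y\mid x]$ is an average of the functions $U_{\cos t}\mathbf 1_E(x)$, each within $t_0$ of the constant $\gamma(E)$ in $L^2$. By the inequalities of Chebyshev and Markov, all $x$ outside a set of measure $\delta$ satisfy
$$\mathbb E[Y\mid x]\ge\beta/2,\qquad\mathbb E[M\mid x]\le2C_0/\delta .$$
Fix such an $x$ and put $M_0=16C_0/(\beta\delta)$. We have $\mathbb P_z(Y\ge\beta/4)\ge\beta/4$ and $\mathbb P_z(M>M_0)\le\beta/8$. Call $z$ good if $Y\ge\beta/4$ and $M\le M_0$. Good vectors have probability at least $\beta/8$.

**Smallness spreads around a good circle.** The function $\log(|g|/M_0)$ is subharmonic and nonpositive on the strip. It is at most $\log\eta$ on a subset of $[0,2\pi]$ of length at least $t_0\beta/2$. The Poisson kernel of $\{0<\operatorname{Im}t<h\}$, from any point of $[0,2\pi]+ih/2$, is bounded below on $[0,2\pi]$. Hence $|g|\le M_0\eta^\theta$ on that segment, for a constant $\theta\in(0,1)$.

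The same holds on $[0,2\pi]-ih/2$. By periodicity and the maximum principle, it holds throughout $|\operatorname{Im}t|\le h/2$. Cauchy's estimate at $t=0$ now gives
$$|f(x)|+|\nabla f(x)\,z|\le C\eta^\theta\quad\text{for every good }z .$$

**From directions to the full Jacobian.** For a matrix $J$ with $|J|=1$ and any $t>0$,
$$\mathbb P(|Jz|\le t)\le e^{1/2}\,\mathbb Ee^{-|Jz|^2/(2t^2)}\le e^{1/2}(1+t^{-2})^{-1/2}\le2t .$$
Since good vectors have probability at least $\beta/8$, we conclude that $|\nabla f(x)|\le16C\eta^\theta/\beta$. $\square$

## E Construction of the Censoring Sets

We generate the signs by random halfspaces in a tensor feature space, using the device of Krivine (1979) to prescribe their correlation. Hiding a parameter behind correlated random nuisance functions is a familiar strategy in semiparametric lower bounds (Robins et al., 2009).

*Proof of Observation 6.* **The features.** Let $h(z)=\sin(\frac\pi2\tanh z)$. It vanishes at $0$ and is holomorphic for $|z|<\frac\pi2$. Let $\tilde h$ be a Taylor polynomial of $h$ with error at most $(K/N)^{K/2}$ on $[-1,1]$. Put $t=\langle u,v\rangle/N$ and
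$$\chi(t)=\sum_{j=K}^{2K-1}\binom{2K-1}jt^j(1-t)^{2K-1-j}.$$
Then $t^K$ divides $\chi$, and $(1-t)^K$ divides $1-\chi$. On $\mathcal B\times\mathcal B$ we have $|t|\le25$, and so
$$|1-\chi(t)|\le C^K|1-t|^K.\tag{10}$$

Say that a function on $\mathcal B\times\mathcal B$ has *cost* at most $M$ if it equals $\langle\Phi_0(u),\Psi_0(v)\rangle$ for finite-dimensional Borel maps with $|\Phi_0|,|\Psi_0|\le\sqrt M$. Direct sums show that cost is subadditive, and tensor products show that it is submultiplicative. The functions $t$ and $|u||v|/N$ have cost at most $25$, and $q$ has cost at most $50$. As $50\lambda\le1$, the function $\tilde h(\lambda q)$ has cost at most $C\lambda$, whatever the degree of $\tilde h$. Therefore
$$\Big(\frac{|u||v|}N\Big)^K\,\frac{\chi(t)}{t^K}\,\tilde h(\lambda q)$$
has cost at most $C^K\lambda$, which is at most $\frac12$ when $C_1$ is large.

Take maps $\Phi_0,\Psi_0$ representing this function, and pad them to unit length using one separate new coordinate for each. Define the unit vectors
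$$\Phi(u)=(u/|u|)^{\otimes K}\otimes\Phi_0(u),\qquad\Psi(v)=(v/|v|)^{\otimes K}\otimes\Psi_0(v).$$
They satisfy
$$\langle\Phi(u),\Psi(v)\rangle=\chi(t)\,\tilde h(\lambda q)\in[-\tfrac12,\tfrac12].\tag{11}$$
For a standard Gaussian vector $g$ in the feature space, the sets for $A_\pm$ are
$$S_1=\{u\in\mathcal B:\langle g,\Phi(u)\rangle>0\},\qquad S_2=\{v\in\mathcal B:\mp\langle g,\Psi(v)\rangle>0\}.$$

**Different pairs are censored almost independently.** Condition on the $n$ pairs $(u_i,v_i)$. Consider the variables $\langle g,\Phi(u_i)\rangle$ and $\langle g,\Psi(v_i)\rangle$ for those points that lie in $\mathcal B$. Write their covariance as $\Gamma_0+\Gamma_1$, where $\Gamma_0$ contains the entries within each pair. By (11), $\Gamma_0\succeq I/2$.

Each entry of $\Gamma_1$ is at most $|\cos\psi|^K$ in absolute value, where $\psi$ is the angle between two independent isotropic Gaussian vectors. Since
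$$\mathbb E\cos^{2K}\psi=\prod_{j=0}^{K-1}\frac{2j+1}{N+2j}\le(2K/N)^K,$$
we have $\mathbb E|\Gamma_1|\le2n(2K/N)^{K/2}$.

The total variation distance between $\mathcal N(0,\Gamma_0+\Gamma_1)$ and $\mathcal N(0,\Gamma_0)$ is at most $\frac32|\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}|$ (Devroye et al., 2018), and hence at most $3|\Gamma_1|$. Drawing a fresh $g$ for every pair therefore changes the law of the observations by at most $6n(2K/N)^{K/2}$.

**Each pair is censored almost ideally.** With a fresh $g$, each sign is uniform given $(u,v)$. If either point lies outside $\mathcal B$, the output already has the ideal conditional law. Otherwise, the arcsine formula for Gaussian signs gives the correlation
$$\mp\tfrac2\pi\arcsin\big(\chi(t)\tilde h(\lambda q)\big),$$
while the ideal correlation is $\mp\frac2\pi\arcsin h(\lambda q)$. Both arguments lie in $[-\frac12,\frac12]$, where $\frac2\pi\arcsin$ is $1$-Lipschitz. By (10), the two conditional laws differ in total variation by at most
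$$(K/N)^{K/2}+C^K|1-t|^K .$$

Now $Nt=\langle u,R_\pm u\rangle+\langle u,w\rangle$. The symmetric part of $R_\pm$ is diagonal, so this is a sum of $N$ independent variables with bounded sub-exponential norms. Its mean is within $2$ of $N$. For $K\le N$, Bernstein's inequality therefore gives $\mathbb E|1-t|^K\le(CK/N)^{K/2}$.

Summing over the $n$ pairs and adding the error from the previous step gives $n(C_2K/N)^{K/2}$. $\square$
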